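# Autocorrelation estimation via optimal data-dependent sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Becker estimate the autocorrelation of a simulation after compressing its $T$ snapshots with a random matrix that has $m$ rows. Their error bounds decay like $m^{-1/2}$. We determine, up to absolute constants, the worst-case error of the same estimator when the matrix is the best one for the given data. For $T$ at least a constant times $m^2$, and in their normalization, the optimal $\ell_1$, $\ell_2$ and $\ell_\infty$ errors are

$$\min\{m^{-1/2},\ m^{-3/2}\sqrt{\log(T/m^2)}\},\qquad m^{-5/2},\qquad m^{-7/2}.$$

In the same range, the optimal relative $L^1$ and $L^2$ errors of the periodogram remain of order $m^{-1/2}$. The optimal matrix depends on the whole data set. If the data can be accessed only through $O(m)$ matrix–vector products, the optimal uniform error for the lagged sums in this range is $\min\{m^{-1/2},m^{-1}\sqrt{\log T}\}$, and one pass attains it.

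---

A simulation of $N$ particles over $T$ time steps often produces more data than can be kept, although only the time autocorrelation is wanted. Huang and Becker [1] proposed to multiply every snapshot by one $m\times N$ matrix, called a *sketch*, and to add up the autocorrelations of the $m$ resulting time series. Their analysis shows that the sketch preserves the $T\times T$ covariance matrix, of which the autocorrelation is a Lipschitz function. They close by asking whether better estimators exist that avoid estimating the covariance.

This article finds the limit of their estimator over all choices of the sketch, including sketches that are learned from the data or optimized for it. In the worst case no such choice approximates the covariance faster than $m^{-1/2}$. The diagonal sums of the covariance, which are all that the autocorrelation uses, can nevertheless be matched at the rate $m^{-3/2}$, up to a logarithmic factor that we also determine.

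**Contributions.** For $T$ at least an absolute constant times $m^2$, we

1. construct data-dependent sketches with the three rates in the abstract, and data sets on which no sketch does better;
2. show that the Gaussian sketch is already optimal in the worst case for the relative $L^1$ and $L^2$ errors of the power spectral density, even among data-dependent sketches; and
3. give a one-pass estimator whose uniform error is optimal among all methods, adaptive or not, that use as many matrix–vector products, up to constant factors.

The first construction needs the full data, so it is not a streaming compression method. The third result describes what can be done during a simulation.

**Background.** Choosing a sketch amounts to finding a low-rank positive semidefinite matrix that nearly satisfies $T$ linear equations. By the theorem of Barvinok [2] and Pataki [3], a feasible system of this kind has an exact solution of rank $r$ with $r(r+1)/2\le T$. Hence $m\ge\sqrt{2T}$ rows give zero error.

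Below that rank, So, Ye and Zhang [4] analyzed Gaussian rounding. Jain [5] recently showed that a map $\mathbb R^{2m}\to\mathbb R^m$ can preserve the squared lengths of $K$ given unit vectors to within $O(\sqrt{\log(2+K/m^2)/m})$, and deduced the sharp Johnson–Lindenstrauss lemma. His proof is a matrix version of the Lovett–Meka walk [6], which we also use. These bounds decay like $m^{-1/2}$, and that rate is necessary for preserving lengths [7].

The Hutch++ method [8, 9] estimates the trace of a positive semidefinite matrix at the rate $m^{-1}$. We adapt it in Section 5, and our main result goes beyond this rate as well. Sketches that mix different times in an arbitrary way, as in the work of Crouch and McGregor on periodicity [10], lie outside the models considered here.

## 1 Sketching

Let $T\ge2$, and let $X\in\mathbb R^{T\times N}$ be nonzero with rows $x_1^\top,\dots,x_T^\top$. For $0\le\tau<T$, define the *lagged sum* and the *lag matrix*

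$$c_\tau(X)=\sum_{t=1}^{T-\tau}\langle x_t,x_{t+\tau}\rangle,\qquad A_\tau(X)=\sum_{t=1}^{T-\tau}x_tx_{t+\tau}^\top .$$

The sample autocorrelation is $R_\tau=c_\tau(X)/(N(T-\tau))$. Given $\Omega\in\mathbb R^{m\times N}$, the estimator of [1] is $\widehat R_\tau=c_\tau(X\Omega^\top)/(N(T-\tau))$. In terms of the Frobenius inner product,

$$\Delta_\tau:=c_\tau(X\Omega^\top)-c_\tau(X)=\langle A_\tau,D\rangle,\qquad D=\Omega^\top\Omega-I. \tag{1}$$

We measure the error by

$$\mathrm{err}_p=\frac{N\|\widehat R-R\|_p}{\|X\|_F^2}\quad(p=1,2,\infty),\qquad \mathrm{err}_{\mathrm u}=\frac{\max_\tau|\Delta_\tau|}{\|X\|_F^2}.$$

The first three are the quantities bounded in [1, Proposition 3]. They give the most weight to long lags, so we also consider the *uniform error* $\mathrm{err}_{\mathrm u}$. The optimal worst-case errors are

$$\mathcal E_p(m,T)=\sup_{N,X}\ \inf_{\Omega\in\mathbb R^{m\times N}}\mathrm{err}_p,\qquad p\in\{1,2,\infty,\mathrm u\}.$$

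We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[z^\ell]$ for a polynomial coefficient. The circle carries the uniform probability measure. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Intuition.** If $N=n\ge2m$, then $D$ has at least $n-m$ eigenvalues equal to $-1$. Every sketch therefore satisfies

$$\|D\|_F\ge\sqrt{n/2}. \tag{2}$$

A hard data set is one whose lags detect this discrepancy.

Let $U=\sum u_az^a$ and $V=\sum v_bz^b$ be polynomials of degree less than $B$ with coefficients in $\mathbb R^n$, and let $T\ge3B$. Define $X(U,V)$ by $x_{a+1}=u_a$ and $x_{T-b}=v_b$, with all other snapshots zero. At lags of at least $B$, only pairs from opposite ends contribute. So for every matrix $D$,

$$\langle A_{T-1-\ell},D\rangle=[z^\ell]\,U^\top DV\qquad(0\le\ell<2B). \tag{3}$$

Take $n=2m$ and $T\ge3n^2$. With the standard basis $\mathbf e_0,\dots,\mathbf e_{n-1}$, put $U=\sum_i\mathbf e_iz^i$ and $V=\sum_j\mathbf e_jz^{nj}$. The nonzero snapshots are placed as in a sparse ruler, and the last $n^2$ values of $\Delta_\tau$ are exactly the entries of $D$. Since $\|X\|_F^2=2n$, inequality (2) gives

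$$\mathcal E_2\ge m^{-5/2}/16,\qquad \mathcal E_\infty\ge m^{-7/2}/32\qquad(T\ge12m^2). \tag{4}$$

In this example the covariance $\Sigma=XX^\top$ has $2m$ eigenvalues equal to 2. Every matrix of rank at most $m$ is thus at Frobenius distance at least $\|X\|_F^2/(2\sqrt m)$ from $\Sigma$. An analysis that goes through the covariance error cannot improve on $m^{-1/2}$, but we will see that (4) is sharp.

**Guarantees.** Throughout, $C_0=3\cdot10^4$. We have not optimized constants.

**Theorem 1.** *If $m\ge1$ and $T\ge C_0m^2$, then*

$$\mathcal E_1\asymp\mathcal E_{\mathrm u}\asymp\min\left\{\frac1{\sqrt m},\ \frac{\sqrt{\log(2+T/m^2)}}{m^{3/2}}\right\},\qquad \mathcal E_2\asymp m^{-5/2},\qquad\mathcal E_\infty\asymp m^{-7/2}.$$

*The upper bounds hold for all $m$ and $T$. The lower bounds are attained with $N<4m$.*

Sections 2 and 3 prove the upper bounds, and Section 4 proves the remaining lower bounds.

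| Sketch | $\mathrm{err}_1$ | $\mathrm{err}_2$ | $\mathrm{err}_\infty$ |
|---|---|---|---|
| Bound of [1], for $m\gtrsim\log T$ | $m^{-1/2}\log T$ | $m^{-1/2}\log T$ | $m^{-1/2}\sqrt{\log T}$ |
| Best data-independent, in expectation | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| Best data-dependent | $m^{-3/2}\sqrt{\log(T/m^2)}$ | $m^{-5/2}$ | $m^{-7/2}$ |

*Table 1: Worst-case errors for $C_0m^2\le T\le e^{m^2}$. The middle row follows from Proposition 6 and Remark 9.*

## 2 Approximating Autocorrelation without the Covariance

A sketch of rank about $n$ has enough freedom to satisfy about $n^2$ linear equations exactly. The following lemma shows how to spend these equations so that every lag matrix becomes small. Let $\mathrm{Sym}_n$ be the space of real symmetric $n\times n$ matrices.

**Lemma 2.** *Let $X\in\mathbb R^{T\times n}$ with $\|X\|_F=1$, and let $k\ge1$ be an integer. There is a subspace $\mathcal V\subseteq\mathrm{Sym}_n$ of codimension at most $3k$ whose orthogonal projection $P:\mathbb R^{n\times n}\to\mathcal V$ satisfies*

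$$\max_\tau\|PA_\tau\|_F^2\le\frac1k,\qquad \sum_{\tau=0}^{T-1}\frac{\|PA_\tau\|_F^2}{T-\tau}\lesssim\frac1k. \tag{5}$$

The first inequality implies the second with an extra factor $\log T$, which must be avoided to get the sharp $\ell_1$ rate. The proof uses a change of density familiar from 2-summing operators [11] and a counting argument familiar from nonlinear wavelet approximation [12].

*Proof.* Both inequalities persist when $\mathcal V$ is made smaller, so we construct a subspace for each and intersect the two. Put

$$U(z)=\sum_{a=0}^{T-1}x_{a+1}z^a,\qquad V(z)=\sum_{b=0}^{T-1}x_{T-b}z^b,\qquad \Phi=UV^\top .$$

Then $A_{T-1-\ell}=[z^\ell]\Phi$ for $0\le\ell<T$, and $\int|U|^2=\int|V|^2=1$ on the unit circle. We extend $P$ complex-linearly.

*First inequality.* Let $\rho=\|\Phi\|_F=|U||V|$, so that $\int\rho\le1$. The quadratic form

$$\mathcal Q(D)=\int_{\rho>0}\frac{|\langle\Phi,D\rangle|^2}{\rho}$$

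on $\mathrm{Sym}_n$ is positive semidefinite. By Bessel's inequality its trace is at most $\int\rho\le1$. On the orthogonal complement of its top $k$ eigenvectors we therefore have $\mathcal Q(D)\le\|D\|_F^2/k$. For $D$ in this subspace, Cauchy–Schwarz gives

$$\langle A_\tau,D\rangle^2\le\Big(\int|\langle\Phi,D\rangle|\Big)^2\le\mathcal Q(D)\le\frac{\|D\|_F^2}k.$$

This is the first inequality, with codimension at most $k$.

*Second inequality.* For each power of two $L$ with $1\le L<2T$, let $U_L$ and $V_L$ be the de la Vallée Poussin means of $U$ and $V$. Their multiplier is 1 at frequencies up to $L$ and 0 from $2L$ on. Their kernel is bounded by a constant times $L/(1+L|\theta|)^2$ on $[-\pi,\pi]$; see [13]. Thus $\Phi_L=U_LV_L^\top$ has degree less than $4L$ and agrees with $\Phi$ in degrees up to $L$.

Divide the circle into $4L$ arcs $I$ of measure $|I|=1/(4L)$. Let $z_I$ be the left endpoint of $I$, and put $Z_I=|I|\,\Phi_L(z_I)$. The discrete Parseval identity gives

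$$\sum_{L/2<\ell+1\le L}\frac{\|P[z^\ell]\Phi\|_F^2}{\ell+1}\le\frac2L\cdot4L\sum_{|I|=1/(4L)}\|PZ_I\|_F^2 .$$

So the sum in (5) is at most $8\sum_I\|PZ_I\|_F^2$, where $I$ now ranges over the arcs of all scales.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. The bound on the kernel changes by at most a constant factor under shifts of size $O(1/L)$. Hence $|U_L(z_I)|\lesssim\inf_I\mathcal M|U|$, and likewise for $V$. With $f$ a suitable constant multiple of $(\mathcal M|U|)(\mathcal M|V|)$, we obtain

$$\|Z_I\|_F\le|I|\inf_If,\qquad \int f\lesssim1,$$

where the second bound uses the boundedness of $\mathcal M$ on $L^2$.

Fix $\lambda>0$ and a point $z$ of the circle. For the arcs $I\ni z$ with $\|Z_I\|_F>\lambda$, the numbers $1/|I|$ are distinct powers of two smaller than $f(z)/\lambda$. Consequently

$$\#\{I:\|Z_I\|_F>\lambda\}=\int\sum_{\|Z_I\|_F>\lambda}\frac{\mathbf 1_I}{|I|}\le\frac2\lambda\int f\lesssim\frac1\lambda .$$

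The $i$th largest of the norms $\|Z_I\|_F$ is therefore $O(1/i)$. Take the subspace orthogonal to the real and imaginary parts of the $k$ largest $Z_I$. Its codimension is at most $2k$, and $\sum_I\|PZ_I\|_F^2\lesssim\sum_{i>k}i^{-2}\le1/k$. ∎

**Remark 3 (Role of the time structure).** We have $c_\tau=\operatorname{tr}(X^\top Z^\tau X)$, where $Z$ is the shift matrix. If the $Z^\tau$ are replaced by arbitrary contractions, a uniform error of order $1/m$ can be forced. Let $n\in[2m,4m)$ be a power of two, and let $X=I_n$. The real Pauli matrices are $n^2$ orthogonal matrices $O$ that form an orthogonal basis of $\mathbb R^{n\times n}$. By (2), $\sum_O\langle O,D\rangle^2\ge n^2/2$. So some $\operatorname{tr}(X^\top OX)$ has error at least $1/\sqrt2=\|X\|_F^2/(\sqrt2\,n)$.

## 3 Theoretical Guarantees

We lower the rank by a constant factor at a time. The next lemma is Jain's construction [5, Proposition 3.1], run inside a subspace and with unequal tolerances. We include the proof because we need these modifications.

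**Lemma 4.** *Let $\mathcal V\subseteq\mathrm{Sym}_n$ have codimension at most $n^2/16$ and orthogonal projection $P$. Let $A_i$ be finitely many matrices with $\|PA_i\|_F\le\sigma$, let $\omega_i\ge0$, and let $b_i>0$ satisfy*

$$\sum_i\exp\Big(-\frac{nb_i^2}{256\sigma^2}\Big)\le\frac{n^2}{256}.$$

*Then there is $H\in\mathcal V$ such that $I+H$ is positive semidefinite of rank at most $3n/4$, and*

$$|\langle A_i,H\rangle|\le b_i\ \text{ for all } i,\qquad\sum_i\omega_i\langle A_i,H\rangle^2\le\frac{512}n\sum_i\omega_i\|PA_i\|_F^2 .$$

*Proof.* For $H\in\mathcal V$, let $F(H)$ be the span of the eigenvectors with eigenvalues in $(-1,1)$. Call $i$ *tight* if $|\langle A_i,H\rangle|=b_i$. Let $\mathcal V(H)$ consist of the matrices in $\mathcal V$ that have range in $F(H)$ and are orthogonal to $A_i$ for all tight $i$.

Start at $H_0=0$ and proceed in stages. In a stage that starts at $H$, run standard Brownian motion in $H+\mathcal V(H)$ until an eigenvalue on $F(H)$ reaches $\pm1$ or a new index becomes tight. Eigenvectors with eigenvalue $\pm1$ and tight indices remain so afterwards. Hence there are finitely many stages, and the spaces $\mathcal V(H_t)$ decrease. The process $H_t$ is a continuous martingale with $\|H_t\|\le1$ and $|\langle A_i,H_t\rangle|\le b_i$.

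Stop at time $t_0=128/n$ and write $H=H_{t_0}$. The Itô isometry gives

$$n\ge\mathbb E\|H\|_F^2=\mathbb E\int_0^{t_0}\dim\mathcal V(H_t)\,dt\ge t_0\,\mathbb E\dim\mathcal V(H),$$

so $\mathbb E\dim\mathcal V(H)\le n^2/128$.

The martingale $\langle A_i,H_t\rangle$ has quadratic variation at most $t_0\|PA_i\|_F^2$. By the exponential martingale inequality, $i$ becomes tight with probability at most $2\exp(-b_i^2/(2t_0\sigma^2))$. The number $\nu$ of tight indices thus satisfies $\mathbb E\nu\le n^2/128$. Also $\mathbb E\langle A_i,H\rangle^2\le t_0\|PA_i\|_F^2$.

By Markov's inequality, with probability at least $1/2$ the weighted bound in the lemma holds and $\dim\mathcal V(H)+\nu\le n^2/16$. Fix such an outcome and let $r=\dim F(H)$. Counting dimensions,

$$\frac{r(r+1)}2\le\dim\mathcal V(H)+\nu+\operatorname{codim}\mathcal V\le\frac{n^2}8 .$$

Hence $r\le n/2$, and at least $n/2$ eigenvalues equal $\pm1$. After replacing $H$ by $-H$ if necessary, at least $n/4$ of them equal $-1$. ∎

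**Proposition 5.** *For every $X\in\mathbb R^{T\times N}$ with $\|X\|_F=1$ and every $m\ge1$, there is $\Omega\in\mathbb R^{m\times N}$ such that*

1. *$\Delta_\tau=0$ if $\tau=0$ or $T-\tau\le m^2/160$;*
2. *$|\Delta_\tau|\lesssim m^{-3/2}\sqrt{\log(2+(T-\tau)/m^2)}$ for every $\tau$; and*
3. *$\sum_\tau\Delta_\tau^2/(T-\tau)\lesssim m^{-3}$.*

*Proof.* If $m\le7$, take any $\Omega$ with $\|X\Omega^\top\|_F=1$. Then $\Delta_0=0$ and $|\Delta_\tau|\le2$. By Cauchy–Schwarz the sum in item 3 is at most $\|X\Omega^\top\Omega X^\top-XX^\top\|_F^2\le4$. So assume $m\ge8$.

Consider a matrix $Y\in\mathbb R^{T\times n}$ with $\|Y\|_F=1$ and $n>m$. Put $k=\lfloor n^2/80\rfloor$, so that $k\ge1$ and $k\ge n^2/160$. Take the subspace that Lemma 2 gives for $Y$. Intersect it with the orthogonal complements of $A_0(Y)$ and of all $A_\tau(Y)$ with $T-\tau\le k$. The resulting codimension is at most $5k\le n^2/16$.

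Apply Lemma 4 to the matrices $A_\tau(Y)$ with $T-\tau>k$, using

$$\sigma^2=\frac1k,\qquad\omega_\tau=\frac1{T-\tau},\qquad b_\tau^2=\frac{512}{nk}\log\frac{e(T-\tau)}k .$$

Its hypothesis holds because $\sum_{j>k}(k/(ej))^2\le k/e^2\le n^2/256$.

Factor $I+H=M^\top M$, where $M$ has at most $3n/4$ rows, and replace $Y$ by $YM^\top$. By (1), $c_\tau$ changes by $\delta_\tau=\langle A_\tau(Y),H\rangle$. This is zero for $\tau=0$ and for $T-\tau\le k$. In particular, the new matrix again has Frobenius norm 1. Moreover,

$$|\delta_\tau|\lesssim n^{-3/2}\sqrt{\log\big(2+(T-\tau)/m^2\big)},\qquad\Big(\sum_\tau\frac{\delta_\tau^2}{T-\tau}\Big)^{1/2}\lesssim n^{-3/2}.$$

Start from $Y=X$ and repeat this step until at most $m$ columns remain. The values of $n$ used all exceed $m$ and decrease geometrically, so the numbers $n^{-3/2}$ sum to $O(m^{-3/2})$. Let $\Omega$ be the product of the matrices $M$, padded with zero rows. The triangle inequality gives all three claims. ∎

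Item 3 says that the orthogonal projection of the covariance error onto the Toeplitz matrices has Frobenius norm $O(m^{-3/2})$. The ruler example shows that the full covariance error may have to be larger by a factor of order $m$.

For very long simulations, a Gaussian sketch gives the better bound. The following calculation is routine. For the power spectral density we use the periodogram

$$S(\theta)=\Big|\sum_tx_te^{it\theta}\Big|^2=\sum_{|\tau|<T}c_{|\tau|}e^{i\tau\theta}.$$

This is $NT$ times the Fourier transform of $R$ with a triangular window. Let $\widehat S$ be the periodogram of $X\Omega^\top$.

**Proposition 6.** *If $\Omega$ has independent $\mathcal N(0,1/m)$ entries, then*

$$\mathbb E\,\mathrm{err}_1\le\pi\sqrt{2/m},\qquad\mathbb E\,\mathrm{err}_{\mathrm u}\le\sqrt{2/m},\qquad\mathbb E\|\widehat S-S\|_{L^p}\le\sqrt{2/m}\,\|S\|_{L^p}\quad(p=1,2).$$

*Proof.* For every real matrix $A$ we have $\mathbb E\langle A,D\rangle^2\le2\|A\|_F^2/m$. The first claim then follows from Hilbert's inequality:

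$$\sum_\tau\frac{\|A_\tau\|_F}{T-\tau}\le\sum_{a,b=0}^{T-1}\frac{|x_{a+1}|\,|x_{T-b}|}{a+b+1}\le\pi\|X\|_F^2.$$

With $y=\sum_tx_te^{it\theta}$, we have $\widehat S(\theta)-S(\theta)=\langle\operatorname{Re}yy^*,D\rangle$ and $\|\operatorname{Re}yy^*\|_F\le S(\theta)$. This gives the third claim. The second follows from $|\Delta_\tau|\le\|\widehat S-S\|_{L^1}$ and $\|S\|_{L^1}=\|X\|_F^2$. ∎

*Proof of the upper bounds in Theorem 1.* Normalize $\|X\|_F=1$ and use the sketch of Proposition 5. Only lags with $T-\tau>m^2/160$ contribute to the error.

Item 2 gives $\mathrm{err}_{\mathrm u}\lesssim m^{-3/2}\sqrt{\log(2+T/m^2)}$. It also gives $\mathrm{err}_\infty\lesssim m^{-7/2}$, because $\sqrt{\log(2+x)}/x$ is bounded for $x\ge1/160$. Item 3 gives $\mathrm{err}_2^2\lesssim m^{-2}m^{-3}$. By Cauchy–Schwarz it also gives

$$\mathrm{err}_1^2\le\Big(\sum_{m^2/160<j\le T}\frac1j\Big)\sum_\tau\frac{\Delta_\tau^2}{T-\tau}\lesssim\frac{\log(2+T/m^2)}{m^3}.$$

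Proposition 6 supplies the term $m^{-1/2}$ in the minimum. ∎

## 4 Adversarial Data

The bounds (4) settle $\mathcal E_2$ and $\mathcal E_\infty$. To obtain the logarithmic factor in $\mathcal E_1$ and $\mathcal E_{\mathrm u}$, we combine $J$ small rulers in one data set so that their errors add in absolute value.

### 4.1 Autocorrelation

For the $\ell_1$ error we give each ruler its own time scale. For the uniform error we give each its own frequency, and use the classical Sidon property of lacunary frequencies: for all real $y_1,\dots,y_J$,

$$\max_{0\le s<8^J}\ \sum_{j=1}^Jy_j\cos(2\pi s/8^j)\ge0.9\sum_{j=1}^J|y_j|. \tag{6}$$

To see this, choose the base-8 digits of the integer $s$ from the lowest upward. The $j$th digit moves the $j$th angle in steps of $\pi/4$ and leaves the earlier angles unchanged modulo $2\pi$. So each angle can be placed within $\pi/8$ of $0$ or of $\pi$, as desired.

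**Lemma 7.** *Let $U_j,V_j$, for $1\le j\le J$, be polynomials with coefficients in $\mathbb R^n$ and $\deg U_i+\deg V_j<K$ for all $i,j$. Let $W$ be the sum of the squared norms of all their coefficients, and let $T\ge54\cdot8^JK$. For a matrix $D$, write $d_{jk}=[z^k]\,U_j^\top DV_j$, where $0\le k<K$.*

*(a) There is $X\in\mathbb R^{T\times n}$ with $\|X\|_F^2=W$ such that, for every $D$,*

$$\sum_\tau\frac{|\langle A_\tau,D\rangle|}{T-\tau}\ge\frac1{36K}\sum_{j,k}|d_{jk}|.$$

*(b) There are $X\in\mathbb R^{T\times n}$ with $\|X\|_F^2\le2W$, and fixed lags $\tau(k,s)$ for $0\le k<K$ and $0\le s<8^J$, such that, for every $D$,*

$$\langle A_{\tau(k,s)},D\rangle=\sum_jd_{jk}\cos(2\pi s/8^j).$$

*The snapshots of this $X$ are fixed linear combinations of the coefficients of the $U_j$ and $V_j$.*

*Proof.* In both parts we take $X=X(U,V)$ and use (3).

(a) Put $h_j=8^j$, $L_j=16Kh_j$ and $p_j(z)=h_j^{-1/2}z^{L_j}(1+z+\dots+z^{h_j-1})$. Define

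$$U=\sum_jp_j(z)U_j(z^{2h_j}),\qquad V=\sum_jp_j(z)V_j(z^{2h_j}).$$

The $j$th terms have exponents in $[L_j,9L_j/8)$. Hence $\|X\|_F^2=W$, and (3) applies with $B=18\cdot8^JK$.

In $U^\top DV$, a product of terms with distinct indices, the larger being $j$, has exponents in $[L_j,81L_j/64)$. The product of the two $j$th terms has exponents in $[2L_j,9L_j/4)$, and no other product meets this interval. That product equals $p_j^2\sum_kd_{jk}z^{2h_jk}$.

The polynomial $p_j^2$ has $2h_j-1$ consecutive positive coefficients with sum $h_j$, so its shifted copies do not overlap. The $j$th interval therefore contributes at least $h_j\sum_k|d_{jk}|/(9L_j/4)=\sum_k|d_{jk}|/(36K)$.

(b) Put $h=8^J$ and $\phi_j(z)=\sqrt{2/h}\,\sum_{r=0}^{h-1}\cos(2\pi r/8^j)z^r$. Define

$$U=\sum_j\phi_j(z)U_j(z^{3h}),\qquad V=(1+z^h)\sum_j\phi_j(z)V_j(z^{3h}).$$

The coefficient vectors of the $\phi_j$ are orthonormal, so $\|X\|_F^2\le2W$. Identity (3) applies with $B=3hK$.

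The polynomial $(1+z^h)\phi_i\phi_j$ has degree less than $3h$. For $0\le s<h$, its coefficient of $z^{h+s}$ is the cyclic convolution of $\phi_i$ and $\phi_j$ at $s$. This equals $\cos(2\pi s/8^j)$ if $i=j$, and zero otherwise. Take $\tau(k,s)=T-1-(3hk+h+s)$. ∎

The matrix $D$ may be sparse in the standard basis, so we test it in other directions. By Kashin's theorem [14], there is an absolute constant $\kappa>0$ such that every $\mathbb R^n$ has two orthonormal bases whose union $w_1,\dots,w_{2n}$ satisfies $\sum_a|\langle w_a,y\rangle|\ge\kappa\sqrt n\,|y|$ for all $y$.

For symmetric $D$ and a standard Gaussian vector $\gamma$, this gives

$$\sum_b|Dw_b|=\sqrt{\pi/2}\ \mathbb E\sum_b|\langle D\gamma,w_b\rangle|\ge\kappa\sqrt{\pi n/2}\ \mathbb E|D\gamma|\ge\kappa\sqrt n\,\|D\|_F.$$

The last step is Jensen's inequality in an eigenbasis of $D$. Now apply Kashin's inequality to each $Dw_b$ and use (2). For $n\ge2m$, every sketch satisfies

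$$\sum_{a,b}|w_a^\top Dw_b|\ge\kappa^2n\|D\|_F\gtrsim n^{3/2}. \tag{7}$$

**Proposition 8.** *If $T\ge C_0m^2$, then $\mathcal E_1$ and $\mathcal E_{\mathrm u}$ are both $\gtrsim m^{-3/2}\min\{m,\sqrt{\log(T/m^2)}\}$.*

*Proof.* Let $n$ be the power of two in $[2m,4m)$. Let $g$ be the largest power of two with $g\le2n$ and $216\,n^2\,8^{g^2}\le T$. The choice of $C_0$ makes $g=1$ admissible, and maximality gives $g\gtrsim\min\{m,\sqrt{\log(T/m^2)}\}$.

Put $q=2n/g$, and split the vectors $w_a$ into $g$ groups $w_{\alpha,0},\dots,w_{\alpha,q-1}$. Number the $J=g^2$ ordered pairs $(\alpha,\beta)$ of groups by $j$, and set

$$U_j=\sum_{a<q}w_{\alpha,a}z^a,\qquad V_j=\sum_{b<q}w_{\beta,b}z^{qb}.$$

Lemma 7 applies with $K=q^2\le4n^2$ and $W=2qg^2$. The numbers $|d_{jk}|$ are exactly the terms of the sum in (7). So, for every sketch,

$$\frac1{KW}\sum_{j,k}|d_{jk}|\gtrsim\frac{n^{3/2}}{q^3g^2}=\frac g{8n^{3/2}}.$$

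Part (a) of the lemma now gives the bound on $\mathcal E_1$. For $\mathcal E_{\mathrm u}$, choose $k$ to maximize $\sum_j|d_{jk}|$, and apply part (b) and (6). ∎

This completes the proof of Theorem 1. In particular, the factor $\sqrt{\log T}$ in [1, Lemma 2] has a necessary counterpart in the error of the optimal sketch.

**Remark 9 (Data-independent sketches).** Let $n=2m$. Take $x_1=w_a$ and $x_T=w_b$ for a uniformly random pair $(a,b)$, with all other snapshots zero. If $\Omega$ is independent of this pair, then (7) gives $\mathbb E|\Delta_{T-1}|\gtrsim m^{-1/2}$. So dependence on the data is necessary to improve on $m^{-1/2}$ in any of the four expected errors.

Inverting Theorem 1 gives the number of rows needed, with no restriction relating $T$ to the accuracy.

**Corollary 10.** *For $T\ge2$ and $0<\varepsilon\le1$, let $m_p$ be the least $m\ge1$ with $\mathcal E_p(m,T)\le\varepsilon$. Then*

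$$m_1\asymp m_{\mathrm u}\asymp\min\big\{\varepsilon^{-2},\ \varepsilon^{-2/3}\log^{1/3}(2+\varepsilon^{4/3}T),\ \sqrt T\big\},$$

$$m_2\asymp\min\{\varepsilon^{-2/5},\sqrt T\},\qquad m_\infty\asymp\min\{\varepsilon^{-2/7},\sqrt T\}.$$

*Proof.* The upper bounds follow from Theorem 1 and the Barvinok–Pataki theorem. For the lower bounds, either $m_p>\sqrt{T/C_0}$ or Theorem 1 applies with $m=m_p$.

Only the logarithmic term needs a calculation. Write $m=\mu\varepsilon^{-2/3}$ and $x=\varepsilon^{4/3}T$. When that term is the minimum in Theorem 1, we get $\mu^3\gtrsim\log(2+x/\mu^2)$, and in particular $\mu\gtrsim1$. Hence $\log(2+x)\le\log(2+x/\mu^2)+\log(1+\mu^2)\lesssim\mu^3$. ∎

For $\varepsilon^{-2}\le T\le\exp(\varepsilon^{-4})$, the corollary reads $m_1\asymp m_{\mathrm u}\asymp(\varepsilon^{-2}\log T)^{1/3}$. This is the cube root of the Johnson–Lindenstrauss dimension used in [1].

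### 4.2 Power spectral density

The experiments in [1] report relative errors of the power spectral density. In the $L^1$ and $L^2$ norms, knowledge of the data improves the worst case by at most a constant factor over Proposition 6.

**Proposition 11.** *Let $T\ge C_0m^2$ and $p\in\{1,2\}$. There is $X\in\mathbb R^{T\times2m}$ for which every sketch with $m$ rows has $\|\widehat S-S\|_{L^p}\gtrsim m^{-1/2}\|S\|_{L^p}$.*

*Proof.* Put $n=2m$. For $p=2$, use the ruler of Section 1. Each particle has two unit pulses, so $S\le4n$. By Parseval's identity, $\|\widehat S-S\|_{L^2}\ge\|D\|_F\ge\sqrt m$.

For $p=1$, list the $K=8n^2$ vectors $w_a\pm w_b$ as $y_1,\dots,y_K$. Put $L=2K+1\le T$ and $\theta_k=2\pi k/L$. Let $x_t=\sum_ky_k\cos(t\theta_k)$ for $t\le L$, and $x_t=0$ afterwards. Then $\|S\|_{L^1}=\|X\|_F^2=8Ln^2$.

The trigonometric polynomial $f=\widehat S-S$ has degree less than $L$, and $f(\theta_k)=L^2y_k^\top Dy_k/4$. By polarization and Bernstein's inequality,

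$$L\sum_{a,b}|w_a^\top Dw_b|\le\frac1L\sum_k|f(\theta_k)|\le\|f\|_{L^1}+\frac{2\pi}L\|f'\|_{L^1}\le(1+2\pi)\|f\|_{L^1}.$$

Now (7) gives $\|f\|_{L^1}\gtrsim Ln^{3/2}$. ∎

## 5 Estimation in One Pass

Suppose now that $X$ is accessible only through products $Xw$ and $X^\top y$, and that any estimator may be applied to the answers. The first kind of product records one number per time step, as in [1]. The second accumulates a weighted sum of snapshots.

Algorithm 1 applies the variance reduction of Hutch++ [8, 9] to all lags at once, using the two-sided low-rank approximation studied in [15]. Its pass over the data takes $O(mN)$ operations per time step and stores $O(m(N+T))$ numbers. A Gaussian sketch that keeps $\Omega$ in memory has costs of the same order.

> **Algorithm 1** (one-pass estimation of the lagged sums)
>
> 1. Draw independent standard Gaussian matrices $\Gamma\in\mathbb R^{N\times2m}$ and $\Psi\in\mathbb R^{4m\times T}$, and independently draw $\Omega$ as in Proposition 6.
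> 2. During the simulation, accumulate $X\Gamma$, $\Psi X$ and $X\Omega^\top$.
> 3. If $m\le\log2T$, return $\widehat c_\tau=c_\tau(X\Omega^\top)$.
> 4. Let $Q$ be an orthonormal basis for the range of $X\Gamma$, and keep $\widetilde X=Q(\Psi Q)^\dagger\Psi X$ in factored form.
> 5. Return $\widehat c_\tau=c_\tau(\widetilde X)+c_\tau(X\Omega^\top)-c_\tau(\widetilde X\Omega^\top)$.

**Theorem 12.** *Put $\eta=\min\{m^{-1/2},m^{-1}\sqrt{\log2T}\}$.*

*(a) For every $X$, Algorithm 1 uses $7m$ products and, with probability at least $0.9$, satisfies $\max_\tau|\widehat c_\tau-c_\tau|\lesssim\eta\|X\|_F^2$.*

*(b) Let $T\ge C_0m^2$ and $N\ge3m$. For every randomized algorithm that makes $m$ adaptively chosen products, there is an $X$ on which $\max_\tau|\widehat c_\tau-c_\tau|\gtrsim\eta\|X\|_F^2$ with probability at least $0.7$.*

*Proof.* (a) The case $m\le\log2T$ follows from Proposition 6. Otherwise $m\ge2$. Normalize $\|X\|_F=1$ and put $E_0=(I-QQ^\top)X$. The standard Gaussian estimates [16, Theorem 10.6 and Propositions 10.1–10.2] give

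$$\mathbb E\|E_0\|\lesssim m^{-1/2},\qquad\mathbb E\|(\Psi Q)^\dagger\|\lesssim m^{-1/2},\qquad\mathbb E_\Psi\|\Psi E_0\|\le2\sqrt m\,\|E_0\|+\|E_0\|_F.$$

If $2m>\min\{T,N\}$, then $E_0=0$ almost surely.

The residual is $E=X-\widetilde X=E_0-Q(\Psi Q)^\dagger\Psi E_0$, and its second term has rank at most $2m$. By Markov's inequality, with probability at least $0.95$ we have $\|E\|\lesssim m^{-1/2}$ and $\|E\|_F\lesssim1$.

With the shift matrix $Z$, the error at lag $\tau$ is $\langle M_\tau,\Omega^\top\Omega-I\rangle$, where

$$M_\tau=A_\tau(X)-A_\tau(\widetilde X)=E^\top Z^\tau X+\widetilde X^\top Z^\tau E.$$

On the event above, $\|M_\tau\|_F\lesssim m^{-1/2}$. By Bernstein's inequality for weighted chi-squared variables, the error is $\lesssim\|M_\tau\|_F(\sqrt{u/m}+u/m)$ except with probability $2e^{-u}$. Take $u=\log40T\lesssim m$ and sum over the lags.

(b) As in the trace lower bound of [9], we use the part of a Gaussian matrix that the queries have not seen. Put

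$$J=\min\{m,\lfloor\log_8(T/(216m))\rfloor\}\asymp\min\{m,\log T\},\qquad q=\lceil2m/J\rceil,\qquad n=qJ\in[2m,3m].$$

Let $G$ be an $n\times n$ standard Gaussian matrix. Index its rows $g_{j,a}$, and the basis vectors $\mathbf e_{j,a}$, by $1\le j\le J$ and $0\le a<q$. Apply Lemma 7(b), with $K=2q\le4m$, to

$$U_j=\sum_ag_{j,a}z^a,\qquad V_j=\sqrt n\sum_a\mathbf e_{j,a}z^{q-1-a}.$$

The resulting data matrix has the form $FG+X_0$ with $F$ and $X_0$ fixed. We pad it with zero columns to width $N$. A product with $X$ or $X^\top$ can then be simulated by one product with $G$ or $G^\top$. By Markov's inequality, $\|X\|_F^2\lesssim n^2$ with probability at least $0.9$.

Let $\Pi_j$ be the projection onto the $j$th block of coordinates, and put $t_j=\langle\Pi_j,G\rangle$. Taking $D=I$ in the lemma gives

$$c_{\tau(q-1,s)}=\sqrt n\sum_jt_j\cos(2\pi s/8^j).$$

Let $\widehat t$ be a best uniform fit of this expression to the algorithm's output. By (6),

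$$0.9\sqrt n\,\|\widehat t-t\|_1\le2\max_\tau|\widehat c_\tau-c_\tau|. \tag{8}$$

Condition on the algorithm's randomness and on the simulated answers. Each query reveals linear functionals of $G$ that are determined by the earlier answers. By induction, $G$ is conditionally distributed as a fixed matrix plus $P_1G'P_2$. Here $G'$ is standard Gaussian, and $P_1,P_2$ project onto the orthogonal complements of the left and right query vectors.

Thus $t_j$ is conditionally Gaussian with variance $v_j=\|P_1\Pi_jP_2\|_F^2\le q$, and

$$\sum_j(q-v_j)\le\sum_j\operatorname{tr}\big((2I-P_1-P_2)\Pi_j\big)\le m\le qJ/2.$$

So at least $J/3$ indices have $v_j\ge q/4$. For each of them, $|\widehat t_j-t_j|\le\sqrt q/20$ has conditional probability at most $0.1$. By Markov's inequality, with probability at least $0.8$, at least half of these indices have a larger error. In that case $\|\widehat t-t\|_1\ge J\sqrt q/120$.

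By (8), with probability at least $0.7$ the error is $\gtrsim J\sqrt{qn}=n\sqrt J\gtrsim\eta\|X\|_F^2$. Averaging over $G$ gives a fixed input with the same property. ∎

## 6 Conclusions

For $C_0m^2\le T\le e^m$, the optimal worst-case uniform error depends on the access to the data as follows:

- It is of order $m^{-1/2}$ for a sketch chosen in advance.
- It is of order $m^{-1}\sqrt{\log T}$ for estimators based on $O(m)$ matrix–vector products.
- It is of order $m^{-3/2}\sqrt{\log(T/m^2)}$ for the best sketch for the given data.

The last two rates are faster than any rank-$m$ approximation of the covariance allows, so bypassing the covariance does lead to better estimators, as Huang and Becker suggested it might. We have not tested the methods numerically, and the constants in Theorem 1 are large. It remains open how the optimal error falls to zero as $m$ grows from $\sqrt{T/C_0}$ to $\sqrt{2T}$.
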